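# Null spaces of square matrices with a nearly maximal $p$-spherical section constant

Claude

*Autonomous unpublished manuscript*

**Abstract.** The $p$-spherical section constant ($0<p\le1$) of a null space of real $n\times n$ matrices is at most $n$. We ask how large the null space can be when its constant is at least $\theta n$. For fixed $p$, the largest dimension has order $n^2$ if $\theta<\theta_p$ and order $n$ if $\theta_p<\theta<1$, where $\theta_p$ is explicit and $\theta_1=64/(9\pi^2)$. For $\theta=1-\varepsilon$, it is $ne^{-\Theta(1/\varepsilon)}$ when $\varepsilon\to0$ and $\varepsilon\log n\to\infty$. It is $(2+o(1))\log_2n$ when $\varepsilon\log n\to0$ and $\varepsilon=n^{-o(1)}$. These results form a stable version of the Hurwitz–Radon theorem. One ingredient is a sharp inequality for the mean square anticommutator of random reflections.

## 1. Introduction.

Low-rank matrix recovery seeks a matrix from linear measurements $b=\mathcal A(X_0)$, where $\mathcal A:\mathbb R^{n\times n}\to\mathbb R^M$. Its basic model is
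$$\min_X\ \operatorname{rank}(X)\quad\text{s.t.}\quad\mathcal A(X)=b,\tag{1}$$
and a common relaxation replaces the rank by the Schatten-$p$ quasi-norm $\|X\|_p=(\sum_i\sigma_i(X)^p)^{1/p}$, $0<p\le1$. Extending the case $p=1$ of Dvijotham and Fazel [5], Feng and Zhang [6] analyzed this relaxation through the $p$-spherical section property with constant $\Delta$:
$$\|Z\|_p\ge\Delta^{1/p-1/2}\|Z\|_F\qquad\text{for all }Z\in\operatorname{Null}(\mathcal A).\tag{2}$$
They showed that every nonzero null matrix then has rank at least $\Delta$. Hence a feasible matrix of rank below $\Delta/2$ is the unique solution of (1), and $\Delta\le n$ unless $\mathcal A$ is injective.

This paper studies the top of that range. *How many of the $n^2$ measurements can be omitted if $\Delta$ is required to be close to $n$?* Let $D_p(n,\theta)$ be the largest dimension of a null space satisfying (2) with $\Delta=\theta n$, and put
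$$\mu_p=\frac1\pi\int_0^2x^p\sqrt{4-x^2}\,dx,\qquad\theta_p=\mu_p^{2/(2-p)}.$$
For fixed $p$ and $n\to\infty$, the answer is as follows.

| Required ratio $\theta=\Delta/n$ | $D_p(n,\theta)$ |
|---|---|
| fixed, $\theta<\theta_p$ | $\Theta(n^2)$ |
| fixed, $\theta_p<\theta<1$ | $\Theta(n)$ |
| $1-\varepsilon$, with $\varepsilon\to0$ and $\varepsilon\log n\to\infty$ | $n\,e^{-\Theta(1/\varepsilon)}$ |
| $1-\varepsilon$, with $\varepsilon\log n\to0$ and $\varepsilon=n^{-o(1)}$ | $(2+o(1))\log_2n$ |
| $1$ | the Hurwitz–Radon number $\rho(n)$ |

The last row is classical [19], and the first follows from the method of Figiel, Lindenstrauss and Milman [7]. The main contribution is the upper bounds in the three middle rows. They hold for every subspace and, to our knowledge, are new.

The best constant in (2) for a given codimension is equivalent to a Gelfand width of a Schatten ball. These widths are known up to constant factors [4, 9, 17], but such estimates cannot distinguish the rows of the table. Szarek and Wolff [20] study the corresponding radius of Euclidean sections of $\ell_p$-balls and discuss the Schatten case.

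Our upper bounds near $\theta=1$ involve almost anticommuting matrices. Dimension bounds for these appear in [15, 18]; see also [16]. In [15, 18], $k$ such matrices need dimension $2^{\Omega(k)}$ once the error is below an inverse power of $k$. For example, Ostrev and Vidick [15] obtain dimension $2^{\Omega(\varepsilon^{-1/5})}$ in the setting of XOR games. The third row requires more: the optimal power of $\varepsilon$ in the exponent, and an additional factor equal to the number of matrices.

Section 2 fixes notation and constructs large null spaces. Section 3 establishes the transition at $\theta_p$. Section 4 treats nearly maximal constants and gives an application to sums-of-squares formulas. Section 5 lists the remaining questions.

## 2. The $p$-spherical section constant.

Throughout, $0<p\le1$.

**Definition 2.1.** For a nonzero subspace $\mathcal N\subset\mathbb R^{n\times n}$, let $\Delta_p(\mathcal N)$ be the largest $\Delta$ for which the inequality in (2) holds on $\mathcal N$. For $0<\theta\le1$, let
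$$D_p(n,\theta)=\max\{\dim\mathcal N:\Delta_p(\mathcal N)\ge\theta n\}.$$

Every subspace is a null space, so $n^2-D_p(n,\theta)$ is the least number of measurements that gives the constant $\theta n$.

For square matrices of any size, $\tau$ denotes the trace divided by the size. We write $\langle X,Y\rangle=\tau(X^*Y)$, $\|X\|_\tau^2=\langle X,X\rangle$ and $|X|=(X^*X)^{1/2}$. The spectral norm is $\|X\|$. Unit matrices and orthonormality refer to $\|\cdot\|_\tau$. In this notation, $\Delta_p(\mathcal N)\ge\theta n$ means
$$\tau|Z|^p\ge\theta^{1-p/2}\|Z\|_\tau^p\qquad(Z\in\mathcal N).\tag{3}$$

The Hurwitz–Radon theorem [19] states that the largest dimension of a space of real $n\times n$ matrices consisting of multiples of orthogonal matrices is $\rho(n)=8a+2^b$. Here $n/2^{4a+b}$ is odd and $0\le b\le3$. In particular, $2j\le\rho(2^j)\le2j+2$.

**Proposition 1.** *We have $D_p(n,1)=\rho(n)$. If $1/n\le\varepsilon<1$, then $D_p(n,1-\varepsilon)\ge2\log_2(\varepsilon n)-2$.*

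*Proof.* By Hölder's inequality, (3) holds with $\theta=1$ exactly when each $Z\in\mathcal N$ has equal singular values. This gives the first assertion.

For the second, choose $j$ with $2^j\le\varepsilon n<2^{j+1}$. Repeat each element of a maximal Hurwitz–Radon space of size $2^j$ along the diagonal $\lfloor n/2^j\rfloor$ times, and pad with zeros. The resulting space has dimension at least $2j$ and constant at least $n-2^j$. ∎

We use Milman's form of Dvoretzky's theorem ([12, §2], [1, §7.2]). Let $f$ be an even $L$-Lipschitz function on the unit sphere of a $K$-dimensional Euclidean space, and let $0<t<1$. Then $f$ is within $tL$ of its mean on the unit sphere of some subspace of dimension $\lfloor c_0t^3K\rfloor$, where $c_0>0$ is absolute.

**Proposition 2.** *Let $a$ be the mean of $\tau|Z|^p$ over the unit sphere of a subspace $\mathcal V$, and let $0<\delta<1$. Then $\mathcal V$ has a subspace of dimension $\lfloor c_0\delta^{3/p}\dim\mathcal V\rfloor$ whose unit elements all satisfy $\tau|Z|^p\ge a-2\delta$.*

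*Proof.* Put $L=\delta^{1-1/p}$ and $\phi(x)=\min\{x^p,Lx\}$. Then $x^p-\delta\le\phi(x)\le x^p$ for $x\ge0$, and $\phi$ is $L$-Lipschitz. By Mirsky's inequality for singular values, $Z\mapsto\tau\phi(|Z|)$ is also $L$-Lipschitz. Apply Milman's theorem with $t=\delta^{1/p}$. ∎

**Proposition 3.** *(a) If $\theta<\theta_p$, there is $c(p,\theta)>0$ such that $D_p(n,\theta)\ge c(p,\theta)n^2$ for all large $n$.*

*(b) There is $C_p$ such that $D_p(n,1-\varepsilon)\ge ne^{-C_p/\varepsilon}$ for all $n$ and all $0<\varepsilon<1$.*

*Proof.* (a) Take $\mathcal V=\mathbb R^{n\times n}$. The singular value distribution of a uniform unit matrix converges to the quarter-circle law [11]. Its second moment is $1$, so $a\to\mu_p>\theta^{1-p/2}$. Apply Proposition 2 with a small fixed $\delta$.

(b) We may assume $n>e^{C_p/\varepsilon}$, since $D_p\ge1$. Put $k=\lceil16/\varepsilon\rceil$. If $C_p$ is large, then $2^k\le\varepsilon n/8$. Choose a linear map $\gamma:\mathbb R^k\to\mathbb R^{2^k\times2^k}$ with $\gamma(x)^T\gamma(x)=|x|^2I$. With $\ell=\lfloor n/2^k\rfloor$, let $\mathcal V$ consist of the matrices
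$$Z=\operatorname{Diag}(\gamma(x_1),\dots,\gamma(x_\ell),0).$$

For a uniform unit $Z\in\mathcal V$, put $t_j=\ell|x_j|^2/\sum_i|x_i|^2$. Then
$$\tau|Z|^p=\Big(\frac{\ell2^k}n\Big)^{1-p/2}\frac1\ell\sum_jt_j^{p/2},\qquad\mathbb Et_j=1,\qquad\mathbb Et_j^2=\frac{\ell(k+2)}{\ell k+2}\le1+\frac2k.$$
Hölder's inequality gives $\mathbb Et_j^{p/2}\ge(\mathbb Et_j^2)^{p/2-1}\ge1-2/k$. Hence $a\ge1-\varepsilon/4$.

Proposition 2 with $\delta=\varepsilon/8$ gives a subspace whose unit elements satisfy $\tau|Z|^p\ge1-\varepsilon/2\ge(1-\varepsilon)^{1-p/2}$. Its dimension is $\lfloor c_0(\varepsilon/8)^{3/p}k\ell\rfloor$, which is at least $ne^{-C_p/\varepsilon}$ when $C_p$ is large. ∎

Part (b) combines Clifford matrices with random projections to dimension of order $1/\varepsilon$. The same combination is used in [15, Theorem 2].

For the upper bounds we replace $Z\in\mathcal N$ by
$$\begin{pmatrix}0&Z\\Z^T&0\end{pmatrix}.$$
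This preserves $\|Z\|_\tau$ and $\tau|Z|^p$. We obtain a space $\widehat{\mathcal N}$ of real symmetric matrices of size $\nu=2n$ that satisfies (3). From now on $d=\dim\mathcal N$, and $H_1,\dots,H_d$ is an orthonormal basis of $\widehat{\mathcal N}$.

## 3. The transition at the quarter-circle constant.

The first main result shows that the constant $\theta_pn$ can be exceeded by a fixed factor only in dimension $O(n)$.

**Theorem 3.1.** *Every subspace $\mathcal N\subset\mathbb R^{n\times n}$ of dimension $d\ge1$ satisfies*
$$\frac{\Delta_p(\mathcal N)}n\le\theta_p+10\Big(\frac{2n}d\Big)^{p/5}.$$

Combining this with Proposition 3(b) gives the second row of the table.

**Corollary 1.** *If $\theta_p<\theta<1$, then*
$$e^{-C_p/(1-\theta)}\,n\le D_p(n,\theta)\le2\Big(\frac{10}{\theta-\theta_p}\Big)^{5/p}n.$$

**Remark 1.** Fix $\theta\in(\theta_p,1)$ and let $r=\lceil\theta n/2\rceil$. The uniqueness condition $r<\Delta/2$ of [6] can then hold only if $M\ge n^2-O(n)$. In contrast, a generic map with $M=4r(n-r)$ already guarantees uniqueness at rank $r<n/2$, because this is the dimension of the variety of matrices of rank at most $2r$. For $p=1$, the barrier is at rank $32n/(9\pi^2)\approx0.360n$. It limits what (2) can certify, and does not assert that recovery fails.

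The proof uses an approximate matrix Dyson equation, following Haagerup and Thorbjørnsen [8]. The control of its error by the covariance of the entries is in the spirit of [2]. An elementary inequality then compares any approximate solution with the quarter-circle law.

*Proof.* (Proof of Theorem 3.1) Put $\kappa=\nu/d$ and $\theta=\Delta_p(\mathcal N)/n$. We may assume $\kappa\le1$. Let $H=d^{-1/2}\sum_ag_aH_a$, with independent standard Gaussian $g_a$. For $y>0$, define
$$G=(yI+iH)^{-1},\qquad B=\mathbb EG,\qquad G^\circ=G-B,\qquad\eta(X)=\frac1d\sum_aH_aXH_a.$$
Since $H$ and $-H$ have the same law, $B=\mathbb E\,y(y^2I+H^2)^{-1}$. Thus $B$ is real and positive definite, and $\|B\|\le1/y$. Set $u=\tau B$. Jensen's inequality and $\mathbb E\tau H^2=1$ give $u\ge y/(1+y^2)$.

*Step 1: the approximate equation.* We have $\partial G/\partial g_a=-id^{-1/2}GH_aG$. Gaussian integration by parts in the identity $(yI+iH)G=I$ gives
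$$yB+\eta(B)B=I-\mathcal E,\qquad\mathcal E=\mathbb E\,\eta(G^\circ)G^\circ.\tag{4}$$
We claim that
$$|\tau(\mathcal EX)|\le\kappa y^{-3}\|X\|\qquad\text{for every }X.\tag{5}$$

For fixed $Y$, the Gaussian Poincaré inequality and Bessel's inequality give
$$\mathbb E|\langle Y,G^\circ\rangle|^2\le\frac1d\,\mathbb E\sum_a|\langle G^*YG^*,H_a\rangle|^2\le\frac{\|Y\|_\tau^2}{dy^4}.$$
Take for $Y$ an independent copy of $G^\circ$, which has $\mathbb E\|Y\|_\tau^2\le y^{-2}$. We obtain
$$\|\mathbb E\,G^\circ\otimes G^\circ\|_F^2\le\nu^2\,\mathbb E|\langle Y,G^\circ\rangle|^2\le\frac{\nu^2}{dy^6}.$$
Also $\|\sum_aH_a\otimes H_a\|_F^2=d\nu^2$. If $F$ is the flip of the two tensor factors, then
$$\tau(\mathcal EX)=\frac1{d\nu}\operatorname{tr}\Big[F\Big(\sum_aH_a\otimes H_a\Big)\big(\mathbb E\,G^\circ\otimes G^\circ\big)(I\otimes X)\Big].$$
The Cauchy–Schwarz inequality now proves (5).

*Step 2: comparison with the scalar equation.* Work in a real orthonormal eigenbasis of $B$, with eigenvalues $x_i>0$. The numbers
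$$w_{ij}=\frac1{d\nu}\sum_a(H_a)_{ij}^2$$
are nonnegative and symmetric, and they sum to $1$. The arithmetic–geometric mean inequality gives
$$x_ix_j(3u-x_i-x_j)\le u^3,$$
which is trivial when the last factor is negative. Summing with the weights $w_{ij}$ yields
$$3u\,\tau(\eta(B)B)-2\,\tau(\eta(B)B^2)\le u^3.\tag{6}$$

By (4), (5) and $\tau B^2\ge u^2$,
$$\tau(\eta(B)B)\ge1-yu-\kappa y^{-3},\qquad\tau(\eta(B)B^2)\le u-yu^2+\kappa y^{-4}.$$
Substitute these bounds in (6), divide by $u$, and use $1/u\le y+1/y$. The result is
$$u^2+yu\ge1-e(y),\qquad e(y)=5\kappa y^{-3}+2\kappa y^{-5}.$$

The positive root of $u_0^2+yu_0=1$ is the mean of $y/(y^2+x^2)$ under the quarter-circle law. If $u<u_0$, then $(u_0-u)(u_0+u+y)\le e(y)$, so $y(u_0-u)\le e(y)$. In all cases,
$$\mathbb E\,\tau\frac{H^2}{y^2I+H^2}=1-yu\le1-yu_0+\min\{1,e(y)\}.\tag{7}$$

*Step 3: integration.* We have
$$|x|^p=b_p\int_0^\infty\frac{x^2}{y^2+x^2}\,y^{p-1}\,dy,\qquad b_p=\frac2\pi\sin\frac{\pi p}2\le p.$$
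Integrate (7) against $b_py^{p-1}$, and split the error integral at $y=\kappa^{1/5}$. This gives
$$\mathbb E\tau|H|^p\le\mu_p+b_p\Big(\frac{\kappa^{p/5}}p+\frac{5\kappa^{(p+2)/5}}{3-p}+\frac{2\kappa^{p/5}}{5-p}\Big)\le\mu_p+4\kappa^{p/5}.$$

On the other hand,
$$\mathbb E\|H\|_\tau^p\ge1-\mathbb E\big|\|H\|_\tau^2-1\big|\ge1-\sqrt{2/d}\ge1-\kappa^{p/5}.$$
So (3) implies $\theta^{1-p/2}\le\mu_p+5\kappa^{p/5}$. Since $t\mapsto t^{2/(2-p)}$ is increasing and $2$-Lipschitz on $[0,1]$, the theorem follows. ∎

## 4. Nearly maximal constants.

The next two theorems describe the decline from linear to logarithmic dimension. We have not optimized the constants $c$, $60$, $68$ and $69$.

**Theorem 4.1.** *Let $c=10^{-7}$. For all $n$ and $0<\varepsilon\le cp$,*
$$D_p(n,1-\varepsilon)\le\max\big\{60\,n\,e^{-cp/\varepsilon},\ 69(2\log_2n+3)\big\}.$$

**Theorem 4.2.** *For all $n$ and $0\le\varepsilon<1$,*
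$$\frac1{D_p(n,1-\varepsilon)}+\frac{68\varepsilon}p\ge\frac1{2\log_2n+3}.$$

Theorem 4.1 and Proposition 3(b) give the third row of the table. Theorem 4.2 and Proposition 1 give the fourth. At $\varepsilon=0$, Theorem 4.2 is within one of the classical bound $\rho(n)\le2\log_2n+2$.

Theorem 4.1 also applies to Hurwitz's problem on sums of squares. A real formula of size $[r,s,n]$ is a linear map $A:\mathbb R^r\to\mathbb R^{n\times s}$ with $A(x)^TA(x)=|x|^2I_s$.

**Corollary 2.** *If a real formula of size $[r,s,n]$ exists and $r>69(2\log_2n+3)$, then*
$$n-s\ge\frac{cn}{\ln(60n/r)}.$$

*Proof.* Padding with zero columns gives an $r$-dimensional space with $\Delta_1=s$. Put $\varepsilon=1-s/n$, which is positive by Theorem 4.2. Since $r\le n$, the logarithm exceeds $1$, so the claim holds if $\varepsilon>c$. Otherwise Theorem 4.1 gives $r\le60ne^{-c/\varepsilon}$, which is the claim. ∎

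**Remark 2.** Polynomial multiplication is a nonsingular bilinear map with $n-s=r-1$. Hence the topological arguments that use only nonsingularity [19] cannot prove $n-s\ge r$. Within its range, Corollary 2 exceeds this value by an unbounded factor as $r/n\to0$.

For the proofs, call a matrix $U$ a *reflection* if $U=U^*$ and $U^2=I$. Let $\mathcal H$ be the Hilbert space of complex $\nu\times\nu$ matrices, and write $\operatorname{Tr}$ for the trace of an operator. The map $O_U(X)=UXU$ is a self-adjoint unitary on $\mathcal H$.

Let $U$ be a random reflection with finitely many values, and let $U'$ be an independent copy. Define
$$\Phi=\mathbb E\,O_U,\qquad\lambda=\tfrac12\,\mathbb E\|UU'+U'U\|_\tau^2=\mathbb E\langle U,(I+\Phi)U\rangle.\tag{8}$$

**Proposition 4.** *For every $\nu\ge1$ and every such distribution,*
$$\lambda\ge\frac2{2\log_2\nu+1}.$$
*Equality is attained whenever $\nu$ is a power of $2$.*

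If any two of the reflections commute or anticommute, this follows from the Motzkin–Straus theorem [13] applied to their anticommutation graph. Proposition 4 needs no such assumption.

*Proof.* Let $\sigma_x,\sigma_z$ be the Pauli matrices, and let $e_0$ be a unit vector with $\sigma_ze_0=e_0$. On $\mathcal H\otimes\mathbb C^2$, define
$$L_U=(X\mapsto UX)\otimes\sigma_x,\qquad Q_U=O_U\otimes\sigma_z.$$
These are self-adjoint unitaries with $L_UQ_U=-Q_UL_U$ and $\operatorname{Tr}Q_U=0$.

Let $N_t$ be Poisson with mean $t$, and let $W_t$ be a product of $N_t$ independent copies of $U$. Let $P_t$ be the projection onto the unit vector $W_t\otimes\sigma_x^{N_t}e_0$. For $0<\delta<1$, put
$$\omega_t=(1-\delta)\,\mathbb EP_t+\frac\delta{2\nu^2}I.$$
This is a positive definite operator of trace $1$, and
$$\dot\omega_t=\mathbb E\,L_U\omega_tL_U-\omega_t.$$

Set $m_U(t)=\operatorname{Tr}(\omega_tQ_U)$. Taking $U$ independent of $(N_t,W_t)$, we have
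$$\frac{\mathbb E\,m_U(t)}{1-\delta}=\mathbb E\,(-1)^{N_t}\langle U,W_tUW_t^*\rangle=\mathbb E\langle U,e^{-t(I+\Phi)}U\rangle\ge e^{-\lambda t}.\tag{9}$$
The last step is Jensen's inequality for the averaged spectral measure of $I+\Phi$.

The entropy $S(t)=-\operatorname{Tr}\omega_t\ln\omega_t$ satisfies
$$S'(t)=\mathbb E\,\mathrm D(L_U\omega_tL_U\,\|\,\omega_t),\qquad\mathrm D(\omega'\|\omega)=\operatorname{Tr}\omega'(\ln\omega'-\ln\omega).$$
Relative entropy does not increase under a measurement [10]. The $\pm1$-valued observable $Q_U$ has mean $m_U$ in the state $\omega_t$, and mean $-m_U$ in the state $L_U\omega_tL_U$. Therefore
$$S'(t)\ge\mathbb E\,g(m_U(t)),\qquad g(m)=m\ln\frac{1+m}{1-m}.$$

The function $g$ is convex on $(-1,1)$ and increasing on $[0,1)$. Since $0\le S\le\ln(2\nu^2)$, inequality (9) gives
$$\ln(2\nu^2)\ge\int_0^\infty g\big((1-\delta)e^{-\lambda t}\big)\,dt.$$
In particular $\lambda>0$. Letting $\delta\to0$, we obtain
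$$\ln(2\nu^2)\ge\frac1\lambda\int_0^1\ln\frac{1+m}{1-m}\,dm=\frac{2\ln2}\lambda,$$
which is the claimed inequality.

If $\nu=2^j$, there are $2j+1$ pairwise anticommuting reflections. The uniform distribution on them gives equality. ∎

We now pass from a null space to reflections. Let $\operatorname{sgn}$ be the sign function, with $\operatorname{sgn}0=1$.

**Proposition 5.** *Suppose $\Delta_p(\mathcal N)\ge(1-\varepsilon)n$. Put $U_a=\operatorname{sgn}(H_a)$ and $\beta=\sqrt{2\varepsilon/p}$. Then $\|H_a-U_a\|_\tau\le\beta$, and the uniform distribution on $U_1,\dots,U_d$ satisfies*
$$\lambda\le\frac2d+\frac{136\varepsilon}p.$$

*Proof.* Let $H\in\widehat{\mathcal N}$ be a unit matrix. By (3), $\tau|H|^p\ge1-\varepsilon$. The inequality $x^p\le1+p(x-1)$ then gives $\tau|H|\ge1-\varepsilon/p$. Hence
$$\|H-\operatorname{sgn}H\|_\tau^2=2-2\tau|H|\le\beta^2.$$

For $a\ne b$, put $S=(U_a+U_b)/\sqrt2$ and $V=\operatorname{sgn}((H_a+H_b)/\sqrt2)$. Then $\|S-V\|_\tau\le(1+\sqrt2)\beta$ and $\|S\|\le\sqrt2$. Also
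$$\tfrac12(U_aU_b+U_bU_a)=S^2-V^2=S(S-V)+(S-V)V.$$
Consequently,
$$\|U_aU_b+U_bU_a\|_\tau^2\le4(1+\sqrt2)^4\beta^2\le272\,\varepsilon/p.$$
The pairs with $a=b$ contribute $2/d$ to $\lambda$. ∎

*Proof.* (Proof of Theorem 4.2) Combine Propositions 4 and 5, with $\nu=2n$. ∎

For Theorem 4.1, we encode $k$ bits in a product of reflections and read each bit from a commutation relation. This resembles a quantum random access code [14], and the final moment estimate is related to the treatment of such codes in [3]. The factor $n$ comes from two further facts. Each bit string is represented by $d$ orthonormal matrices, and on average these lie close to one subspace of dimension $O(n^2/d)$.

*Proof.* (Proof of Theorem 4.1) Let $\Delta_p(\mathcal N)\ge(1-\varepsilon)n$. If $d<p/\varepsilon$, Theorem 4.2 gives $d\le69(2\log_2n+3)$. Assume therefore that $d\ge p/\varepsilon$.

Use the reflections of Proposition 5, so that $\lambda\le138\varepsilon/p$, and write $O_a=O_{U_a}$. Set
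$$q=\Big\lfloor\frac p{10^6\varepsilon}\Big\rfloor\ge1,\qquad k=8q,\qquad\xi=2\sqrt{k\lambda}+\sqrt{2\lambda}.$$
Then $\xi\le\sqrt{50q\lambda}\le0.1$ and $\beta\le0.01$. For a random matrix, write $\|X\|_{L^2}=(\mathbb E\|X\|_\tau^2)^{1/2}$.

*Step 1: random products.* Choose $a,a',a_1,\dots,a_k$ uniformly in $\{1,\dots,d\}$ and $b_1,\dots,b_k$ uniformly in $\{0,1\}$, all independently. Put
$$W=U_{a_1}^{b_1}\cdots U_{a_k}^{b_k},\qquad s_i=(-1)^{b_i},\qquad s=s_1\cdots s_k,\qquad X=WU_a.$$

Let $T=(I-\Phi)/2$, so that $0\preceq T\preceq I$. If $U$ is uniform on $U_1,\dots,U_d$ and independent of $(W,s)$, then
$$\|UW-sWU\|_{L^2}^2=2-2\,\mathbb E\langle U,T^kU\rangle\le2k\,\mathbb E\langle U,(I-T)U\rangle=k\lambda.\tag{10}$$
The same bound holds for a shorter product with its own sign.

Move $U_{a'}$ through $W$ using (10), and then through $U_a$ using (8). This gives $\|O_{a'}X+sX\|_{L^2}\le\xi$. Averaging over $a'$,
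$$\|\Phi X+sX\|_{L^2}\le\xi.\tag{11}$$

Next write $W=W'U_{a_i}^{b_i}W''$. The reflection $U_{a_i}$ commutes with the middle factor, and it is independent of $W'$, $W''$, their signs, and $U_a$. Two applications of (10) and one of (8) give
$$\|O_{a_i}X+ss_iX\|_{L^2}\le\xi\qquad(1\le i\le k).\tag{12}$$

*Step 2: a small subspace.* Define an operator on $\mathcal H$ by
$$\Psi(Y)=\frac1d\sum_{j=1}^dU_jYH_j.$$
Since the $H_j$ are orthonormal,
$$\operatorname{Tr}\Psi^*\Psi=\frac1{d^2}\sum_{j,l}\operatorname{tr}(U_jU_l)\operatorname{tr}(H_jH_l)=\frac{\nu^2}d.$$
Let $\Pi$ project onto the span of the left singular vectors of $\Psi$ with singular value above $0.05$. It is deterministic, and
$$R:=\operatorname{rank}\Pi\le\frac{400\nu^2}d,\qquad\|(I-\Pi)\Psi\|\le0.05.$$

Because $X$ is orthogonal, $\|\Psi X-\Phi X\|_\tau\le\beta$. Thus (11) implies
$$\|(I-\Pi)X\|_{L^2}\le\xi+\beta+0.05.$$
Put $Y=WH_a$. Then $\|Y\|_\tau=1$ and $\|Y-X\|_\tau\le\beta$, so
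$$\|\Pi Y-X\|_{L^2}\le\xi+2\beta+0.05\le0.17.$$
Combining this with (12), for each $i$ we have
$$\mathbb E\big[-ss_i\langle Y,\Pi O_{a_i}\Pi Y\rangle\big]\ge1-\frac{\xi^2}2-2(0.17)\ge\frac12.\tag{13}$$

*Step 3: two moment estimates.* Consider the self-adjoint operator
$$K=\sum_{i=1}^ks_i\,\Pi O_{a_i}\Pi.$$
By (13), $\mathbb E|\langle Y,KY\rangle|\ge k/2$. The operator $K$ does not depend on $a$, and $WH_1,\dots,WH_d$ are orthonormal. Jensen's inequality therefore gives
$$\mathbb E\operatorname{Tr}K^{2q}\ge d\,\mathbb E\langle Y,K^{2q}Y\rangle\ge d\,(k/2)^{2q}.\tag{14}$$

For an upper bound, condition on $a_1,\dots,a_k$ and expand $K^{2q}$. Each product of signs has expectation $0$ or $1$. Each product of the contractions $\Pi O_{a_i}\Pi$ has trace at most $R$ in absolute value. Hence
$$\mathbb E\operatorname{Tr}K^{2q}\le R\,\mathbb E(s_1+\dots+s_k)^{2q}\le R\,(2q-1)!!\,k^q\le R\,(qk)^q.\tag{15}$$

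Since $k=8q$, inequalities (14) and (15) give $d\le2^{-q}R$. Therefore $d^2\le400\nu^22^{-q}$, and
$$d\le40\,n\,2^{-q/2}\le60\,n\,e^{-cp/\varepsilon}.$$
This completes the proof. ∎

## 5. Conclusions.

For real square matrices and fixed $p$, the largest null space with $p$-spherical section constant $\theta n$ undergoes two transitions. Its dimension falls from order $n^2$ to order $n$ at $\theta_p$. It then decays like $ne^{-\Theta(1/(1-\theta))}$, and becomes logarithmic when $1-\theta$ is of order $1/\log n$.

We have not determined the order of $D_p(n,\theta_p)$ at the critical value, or the optimal constant in the exponent of $ne^{-\Theta(1/\varepsilon)}$. The corresponding picture for rectangular matrices also remains to be worked out.
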